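# The Cost of Relocating Interpretable Distribution Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean embedding and smooth characteristic function tests compare two distributions at a few locations or frequencies. These features are tuned with a power criterion and then read as an indication of where the distributions differ. We determine how strongly the criterion constrains their position. Given a set $S$ of Gaussian features, at least one bandwidth apart, and an open region $U$, we ask how many features inside $U$ are needed to do the work of $S$. The answer is $W^{1+o(1)}$, where $W=|S|+\sup_{\ell\ge1}\ell^2N_\ell$ and $N_\ell$ is the largest number of points of $S$ that are at least $\ell$ bandwidths from each other and from $U$. The upper bound holds for all pairs of distributions at once, with dimension-free constants. The lower bound holds even when the new features are chosen with knowledge of the distributions. In dimension $d\ge2$, a grid of $N$ locations can therefore be replaced by $N^{1+o(1)}$ locations in an arbitrarily small ball $\sqrt N$ bandwidths away, and essentially no farther. With the bandwidth optimized too, one frequency of order $\kappa$ is worth $\kappa^{\max\{1,2d/(d+2)\}+o(1)}$ locations, and conversely.

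## 1 Introduction

We study what the position of a test feature says about the difference between two distributions. Building on Chwialkowski et al. (2015), Jitkrittum et al. (2016) proposed to select the locations of the mean embedding (ME) test, or the frequencies of the smooth characteristic function (SCF) test, by maximizing the criterion $\mu^\top\Sigma^{-1}\mu$. The selected features then serve as an explanation of the outcome.

Their experiments also show that neither family dominates. Frequencies win on the Blobs problem, where the authors expect the ME test to need many more locations, and locations win on text data. Both the explanation and the comparison lead to one question. If the features are confined to the wrong place, or to the wrong family, how many more are needed to recover the criterion?

Later work on kernel tests counts the random features or landmarks that suffice for minimax rates (Choi and Kim, 2024; Chatalic et al., 2025; Mukherjee and Sriperumbudur, 2025), without confining them to a prescribed region. The closest results come from approximation theory. By analyticity, Gaussians centred in any open set span a dense subspace, so some finite number suffices. In kriging this is the failure of the no-empty-ball property (Vazquez and Bect, 2010; Karvonen and Oates, 2026), and Yarotsky (2013) gives rates for arbitrary nodes on the line.

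Two obstructions are known. The Bernstein and Remez inequalities of Erdélyi (2006, 2009) identify $\sqrt J$ as the scale reached by $J$ Gaussians of one width. Hankel rank arguments bound the number of terms wherever the centres lie (Cottier and Chabaud, 2026). Sums with several widths, which the two tests do not use, are studied by Hangelbroek and Ron (2010) and Darrow (2026). We know of no result that determines how number and distance interact. For $N$ features at distance $R$, the two obstructions suggest a cost of at least $N+R^2$, while moving the features one at a time costs about $NR^2$.

Our first contribution, in Sec. 3, is an upper bound for every configuration, in terms of a packing number $W$. The new features lie on a short real arc of an analytic curve whose complex continuation visits the old ones. Our second contribution, also in Sec. 3, is a lower bound of order $W/\log W$. Both $N+R^2$ and $NR^2$ occur, depending on the spacing of the features. In Sec. 4 we derive the consequences for interpretability and find the exponent of the exchange rate between the two tests.

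The results concern the population criterion. The relocated features are very badly conditioned, so the construction shows a limit of the criterion and is not a practical test. Sec. 4 shows what regularization changes.

## 2 ME and SCF tests

We first recall the two tests and put them in a common form. Let $P$ and $Q$ have densities on $\mathbb R^d$. Each test uses a vector $\Phi$ of real features. It rejects $P=Q$ when a regularized Hotelling statistic of the differences $\Phi(x_i)-\Phi(y_i)$ is large, where $x_i\sim P$ and $y_i\sim Q$ are independent.

**ME test** The features are $k_\sigma(x,v_j)=\exp(-|x-v_j|^2/(2\sigma^2))$ for locations $v_1,\dots,v_J\in\mathbb R^d$.

**SCF test** The features are $k_\sigma(x,0)\cos(v_j\cdot x)$ and $k_\sigma(x,0)\sin(v_j\cdot x)$ for frequencies $v_1,\dots,v_J$. This is the window used by Jitkrittum et al. (2016).

**Common form** For $w=a+ib\in\mathbb C^d$ put
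$$\phi_w(x)=\exp\left(-\tfrac12|x-a|^2+i\,b\cdot x\right).$$
Both tests use the real and imaginary parts of functions $\phi_w(x/\sigma)$. Locations correspond to $w\in\mathbb R^d$ and frequencies to $w\in i\mathbb R^d$. Except in Theorem 4, the bandwidth is fixed and we set $\sigma=1$. For a finite $V\subset\mathbb C^d$, we write $\operatorname{span}V$ for the complex span of $\{\phi_v:v\in V\}$.

**Power criterion** Let $\mu$ and $\Sigma$ be the mean and covariance of $\Phi(x)-\Phi(y)$. For $\gamma\ge0$, the criterion $\mu^\top(\Sigma+\gamma I)^{-1}\mu$ equals
$$\lambda_\gamma(V)=\sup_{c\in\mathbb C^V}\frac{(\mathbb E_Pg-\mathbb E_Qg)^2}{\operatorname{Var}_Pg+\operatorname{Var}_Qg+\gamma|c|^2},\qquad g=\operatorname{Re}\sum_{v\in V}c_v\phi_v,$$
with $0/0=0$. We write $\lambda=\lambda_0$. For large sample size $n$, Proposition 1 of Jitkrittum et al. (2016) bounds the ME power from below by an increasing function of $n\lambda$. This is why they maximize $\lambda$.

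## 3 Upper bound on the number of relocated features, matching lower bound

A *region* $U$ is a nonempty open subset of $\mathbb R^d$, or a nonempty open subset of $i\mathbb R^d$ that is symmetric about the origin. The symmetry reflects the fact that opposite frequencies span the same real features.

For sets $S,U\subset\mathbb C^d$, let $N_\ell(S,U)$ be the largest number of points of $S$ that are at distance at least $\ell$ from each other and from $U$. The *relocation cost* of a finite nonempty $S$ is
$$W=W(S,U)=|S|+\sup_{\ell\ge1}\ell^2N_\ell(S,U).$$

Let $\|\cdot\|$ be either the supremum norm or $\pi^{-d/4}\|\cdot\|_{L^2}$, so that $\|\phi_w\|=1$. We say that $V$ *$\varepsilon$-reproduces* $S$ if every $\phi_w$ with $w\in S$ is within $\varepsilon$ of $\operatorname{span}V$.

**Theorem 1** (Relocation). *For every $\eta>0$ there is a constant $C_\eta$, independent of $d$, with the following property. For every finite nonempty $S\subset\mathbb C^d$, every region $U$ and every $\varepsilon\in(0,\frac12)$, some $V\subset U$ with*
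$$|V|\le C_\eta\,W^{1+\eta}\log(1/\varepsilon)$$
*$\varepsilon$-reproduces $S$. For the supremum norm, this one set $V$ satisfies*
$$\sqrt{\lambda(V)}\ge\frac{\sqrt{\lambda_\gamma(S)}-\delta}{1+\delta},\qquad\delta=2\varepsilon\sqrt{|S|/\gamma},\tag{1}$$
*for all $P$, $Q$ and all $\gamma>0$.*

*Proof (sketch).* We organize $S$ into trees of bounded depth rooted in $U$. For each tree we build a holomorphic map from a strip into $\mathbb C^d$ that sends a piece of the middle line into $U$. It passes through the leaves close to the boundary of the strip and obeys a Hölder bound of exponent $\frac12$. A functional that annihilates $V$ gives a holomorphic function on the strip with many zeros. The Poisson–Jensen inequality then makes it small at the leaves. The full proof is in Sec. B. ∎

The accuracy enters logarithmically, so $\gamma$ and $\delta$ in (1) may be polynomially small in $W$ without changing the exponent. The next result shows that this exponent is optimal for every separated configuration.

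**Theorem 2** (Lower bound). *Let the points of $S$ be at distance at least $1$ from each other, and let $U$ be a region.*

*(i) If $V\subset U$ $\varepsilon$-reproduces $S$ with $\varepsilon\le2^{-d-1}$, then $|V|\ge c_dW/\log(2W)$, where $c_d>0$ depends only on $d$.*

*(ii) For every $\delta\in(0,1)$ there are distributions $P,Q$ with $\lambda(S)>0$ such that*
$$\lambda(V)\le\delta\,\lambda(S)\quad\text{for all }V\subset U\text{ with }|V|\le c\,W/\log(2W),$$
*where $c>0$ depends only on $d$ and $\delta$.*

In (ii) the pair $P,Q$ is fixed before $V$, so the bound applies to every method of optimizing the features within $U$. It needs no separation of $V$ and no bound on $\Sigma^{-1}$.

Theorem 2 follows from a description of where a combination of $J$ features can have its energy. For $g\in L^2(\mathbb R^d)$ let $\tilde g(z)=\int g\,\overline{\phi_z}$. Let $\omega$ be the probability density on $\mathbb C^d$ proportional to $e^{-|z|^2/8}$.

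**Proposition 3** (Localization). *Let $\delta\in(0,1)$ and $V\subset\mathbb C^d$ with $1\le|V|\le J$. There is an open set $\mathcal A\subset\mathbb C^d$ such that, with $C=C(d,\delta)$:*

*(a) $\mathcal A$ is covered by $CJ$ unit balls;*

*(b) $N_\ell(\mathcal A,V)\le CJ\log(2J)/\ell^2$ for all $\ell\ge1$;*

*(c) $|\tilde g(w)|\le\delta\int|\tilde g(z)|\,\omega(z-w)\,dz$ for all $g\in\operatorname{span}V$ and $w\notin\mathcal A$.*

*Proof (sketch).* The projection onto the span of $J$ features has trace at most $J$, which gives a set covered by $O(J)$ unit balls. We take the largest plurisubharmonic weight that has poles on $V$ and lies below a quadratic obstacle. An iteration over spherical shells shows that the weight can be far below the obstacle at distance $\ell$ from $V$ only if at least $c\ell^2/\log(2J)$ of the balls lie nearby. Elsewhere, Hörmander's theorem gives a nearly constant entire function that vanishes on $V$, and (c) follows. The full proofs of Proposition 3 and Theorem 2 are in Secs. C and D. ∎

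**Origin of the tools** Building Hölder curves from nested nets is standard (see Badger et al., 2019), and analytic Hölder interpolation on porous boundary sets goes back to Dyn'kin (1979). The trace argument uses a Christoffel function, as Ostrovskii (2024) does for shift-invariant subspaces. The shell iteration follows the method of Domar (1957). Forcing zeros with singular weights is the Hörmander–Bombieri technique (Bombieri, 1970).

## 4 Examples

Table 1 lists three configurations, for fixed $d$ and $R\ge1$. The first and last rows are immediate from the definition. For the second, $N_\ell\le C(1+N/\ell^d)$, $N_\ell=0$ for $\ell>R+\sqrt d\,N^{1/d}$, and $N_R\ge1$.

*Table 1: Relocation costs.*

| Features $S$ | Order of $W$ |
|---|---|
| One point at distance $R$ from $U$ | $R^2$ |
| Cubic grid of $N$ locations with unit spacing, at distance $R$ from $U$, $d\ge2$ | $N+R^2$ |
| $N$ points at least $R$ apart, each at distance between $R$ and $2R$ from $U$ | $NR^2$ |

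**1. Moving a block of locations** Take the grid, and let $U$ be an arbitrarily small ball at distance $\sqrt N$. By Theorem 1, $N^{1+o(1)}$ locations in $U$ match the grid in the sense of (1) for all $P,Q$. This includes pairs that agree everywhere near $U$. Moving the points separately would cost $N^{2+o(1)}$. For $d\ge3$, the distance travelled is much larger than the diameter of the grid.

A large value of $\lambda$ therefore does not certify that $P$ and $Q$ differ near the locations. This is a statement about the value of the criterion, and we make no claim about its exact maximizer. By Theorem 2, no budget of $N^{1+o(1)}$ locations reaches distance $N^{1/2+\eta}$.

**2. Extrapolating a Gaussian process** For real $w$ and $V$, the squared normalized $L^2$ distance from $\phi_w$ to $\operatorname{span}V$ is a conditional variance. It is the variance at $w$ of the Gaussian process with covariance $e^{-|v-w|^2/4}$, given its values on $V$. For separated $S$, Theorems 1 and 2(i) show that $W^{1+o(1)}$ noiseless observations in $U$ are necessary and sufficient to predict the process on all of $S$ to a small fixed accuracy.

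**3. Frequencies vs. locations** We now let the replacing test choose its own bandwidth. Call $|w|$ the *order* of the feature $\phi_w(x/\sigma)$. For a frequency it is the number of radians per window width. For a location it is the distance from the origin in bandwidths. Put
$$\alpha_d=\max\Big\{1,\frac{2d}{d+2}\Big\}.$$

**Theorem 4** (Exchange rate). *Let $\kappa\ge2$, $\eta>0$ and $\varepsilon,\delta\in(0,\frac12)$.*

*(i) Every SCF feature of order at most $\kappa$ is within $\varepsilon$, in the supremum norm, of the span of at most $C(d,\eta)\,\kappa^{\alpha_d+\eta}\log^{d+2}(1/\varepsilon)$ ME features with a common bandwidth. In particular (1) holds with $|S|=1$. The same is true with ME and SCF exchanged.*

*(ii) There are $P,Q$ and one SCF feature of order $\kappa$, with criterion $\lambda_*>0$, such that every ME test with any bandwidth and at most $c(d,\delta)\,\kappa^{\alpha_d}/\log\kappa$ locations has $\lambda\le\delta\lambda_*$. The same is true with ME and SCF exchanged.*

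*(iii) For the first pair in (ii) and $\gamma\ge\kappa^{-A}$ with $A>0$, every ME test with any bandwidth and at most $c(d,\delta,A)\,\kappa^d/\log^{d/2}\kappa$ locations has $\lambda_\gamma\le\delta\lambda_*$.*

*Proof (sketch).* Changing the bandwidth by a factor $L$ turns one feature into a superposition over a grid of about $L^d$ features, at distance $\kappa/L$ from the other family. For $d\ge2$ its cost is $L^d+\kappa^2/L^2$, which is smallest at $L\asymp\kappa^{2/(d+2)}$. The full proof is in Sec. E. ∎

The first pair in (ii) is a Gaussian density with a sinusoidal ripple, a one-frequency analogue of Blobs. It confirms that the ME test needs many more features on such a problem. However, the exponent $\alpha_d$ stays below $2$ in every dimension, whereas a grid that resolves the ripple has about $\kappa^d$ points.

**4. The effect of regularization** Jitkrittum et al. (2016) introduce $\gamma$ for numerical stability and keep it as small as they can. Theorem 4(iii) shows that even a polynomially small $\gamma$ forces the count back up to that of the grid, up to logarithms.

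Regularization also ties the criterion to the locations. If $P$ and $Q$ agree within distance $r$ of all $J$ locations, then $|\mu_j|\le e^{-r^2/2}$, and so $\lambda_\gamma\le Je^{-r^2}/\gamma$. A positive value of $\lambda_\gamma$ thus certifies a difference within $\sqrt{\log(J/(\gamma\lambda_\gamma))}$ bandwidths of some location. The unregularized criterion gives no such guarantee.

We have not determined the subpolynomial factor between Theorems 1 and 2.

# Supplementary Material

## A Notation

For $z,w\in\mathbb C^d$, $z\cdot w=\sum_jz_jw_j$ is bilinear, $|z|$ is the Euclidean norm, and $\mathbb B(z,r)$ is the open ball. On $L^2(\mathbb R^d)$ we write $\langle f,g\rangle=\int f\bar g$ and $\cos(f,g)=|\langle f,g\rangle|/(\|f\|_2\|g\|_2)$. We abbreviate plurisubharmonic to psh. The positive constants $c,C$ may change from line to line. Cited results are stated in Sec. F.

The function
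$$\psi_z(x)=\exp\left(-\tfrac12|x|^2+z\cdot x-\tfrac14z\cdot z\right)$$
depends holomorphically on $z$, as an element of $C_0(\mathbb R^d)$ or of $L^2(\mathbb R^d)$. It equals $e^{|z|^2/4}\phi_z$ times a constant of modulus one. Gaussian integration gives
$$\langle\psi_v,\psi_z\rangle=\pi^{d/2}e^{v\cdot\bar z/2},\qquad|\langle\phi_v,\phi_z\rangle|=\pi^{d/2}e^{-|v-z|^2/4}.\tag{2}$$

For nonzero $f\in L^2$, let $\mathsf e_f$ be the probability measure on $\mathbb C^d$ with density proportional to $|\tilde f|^2$. If $f(x)=e^{-|x|^2/(2L^2)+it\cdot x}$ with $t\in\mathbb R^d$, its density at $a+ib$ is
$$\frac{1}{\pi^d(L+L^{-1})^d}\exp\Big(-\frac{|a|^2}{1+L^2}-\frac{|b-t|^2}{1+L^{-2}}\Big)\le L^{-d}.\tag{3}$$

## B Proof of Theorem 1

Fix an integer $K\ge2$. In this section constants depend only on $K$.

### B.1 An analytic curve through the leaves of a tree

Consider a finite rooted tree of depth at most $K$. Its root is placed at $o\in\mathbb R^d$, and each other vertex $\nu$ at a point $z_\nu\in\mathbb C^d$. Let $e_\nu$ be $z_\nu$ minus the position of the parent of $\nu$. For a large constant $E_0$, put
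$$E=E_0\sum_\nu(1+|e_\nu|^2),\qquad H=E^{1+1/K}.$$

**Lemma 5.** *There is a $\mathbb C^d$-valued map $\Gamma$, holomorphic near the strip $0\le\operatorname{Im}\zeta\le2$, such that:*

1. *$\Gamma$ is real on the line $\operatorname{Im}\zeta=1$, and $\Gamma(i)=o$;*
2. *for every leaf $\nu$ we have $\Gamma(\zeta_\nu)=z_\nu$, where $\zeta_\nu=x_\nu+i/H$ and $x_\nu\in[-1,1]$;*
3. *$|\Gamma(\zeta)-\Gamma(\zeta')|^2\le C\min\{1+H|\zeta-\zeta'|,\,H\}$ on the strip.*

*Proof.* **Intervals.** Put $m=4K(K+1)$ and $\theta=E^{-2/m}$. Then $\theta^m=E^{-2}$ and $H=E\theta^{-2K-2}$. Let $M_\nu$ be the sum of $1+|e_{\nu'}|^2$ over $\nu'=\nu$ and all descendants of $\nu$.

A vertex $\nu$ of depth $j$ receives an open real interval with centre $x_\nu$ and half-length $r_\nu=\theta^{2j}M_\nu/E$. Its *core* is the concentric interval of half-length $\theta^2r_\nu$. The core of the root is $(-\theta^2,\theta^2)$. The half-lengths of the children of a vertex add up to at most the half-length of its core. We can therefore place their intervals disjointly inside that core. Note that
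$$\theta^2r_\nu\ge M_\nu/H\ge(1+|e_\nu|^2)/H.\tag{4}$$

**Bumps.** Let $\chi(\zeta)=1-\big(1-(1-i\zeta)^{-m}\big)^m$. On the closed upper half-plane, $|1-i\zeta|\ge\max\{1,|\zeta|\}$. Hence $\chi$ is bounded and Lipschitz there, with $|\chi(\zeta)-1|\le C|\zeta|^m$ and $|\chi(\zeta)|\le C|\zeta|^{-m}$.

Put $\chi_\nu(\zeta)=\chi\big((\zeta-x_\nu)/(\theta r_\nu)\big)$. Then
$$\begin{aligned}|\chi_\nu(\zeta)|&\le CE^{-2}&&\text{if }|\zeta-x_\nu|\ge r_\nu,\\ |\chi_\nu(\zeta)-1|&\le CE^{-2}&&\text{if }|\zeta-x_\nu|\le2\theta^2r_\nu.\end{aligned}\tag{5}$$

**The curve.** Let $c_\nu\in\mathbb C^d$ be corrections, equal to zero unless $\nu$ is a leaf. Define
$$\Gamma_0=\sum_\nu(e_\nu+c_\nu)\chi_\nu,\qquad\Gamma(\zeta)=o+\Gamma_0(\zeta)+\overline{\Gamma_0(\bar\zeta+2i)}-2\operatorname{Re}\Gamma_0(i).$$
Property 1 holds because $\bar\zeta+2i=\zeta$ on the middle line.

Let $\nu$ be a leaf. If $\nu'$ is $\nu$ or a non-root ancestor of $\nu$, then (4) gives $|\zeta_\nu-x_{\nu'}|\le2\theta^2r_{\nu'}$. For every other $\nu'$, the point $x_\nu$ lies outside the interval of $\nu'$. The first line of (5) also applies at $i$ and at $\bar\zeta_\nu+2i$, since their imaginary parts are at least $1$.

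The edges from the root to $\nu$ add up to $z_\nu-o$, so
$$\Gamma(\zeta_\nu)=z_\nu+c_\nu+\mathrm{err}_\nu(c),$$
where $\mathrm{err}$ is real-affine in $c$. There are at most $E$ vertices, and $\sum|e_\nu|\le E$. By (5), in the norm $\max_\nu|c_\nu|$, both $\mathrm{err}(0)$ and the Lipschitz constant of $\mathrm{err}$ are at most $C/E$. Choose $E_0$ so that $C/E\le\frac12$. Then $c=-\mathrm{err}(c)$ has a solution with $\max_\nu|c_\nu|\le1$, which gives property 2.

For property 3, take $\zeta,\zeta'$ in the closed upper half-plane. Intervals of equal depth are disjoint, so at most $2K$ intervals contain $\operatorname{Re}\zeta$ or $\operatorname{Re}\zeta'$. By (5), all other vertices together contribute at most $C/E$ to $\Gamma_0(\zeta)$ and to $\Gamma_0(\zeta')$. For each of the remaining vertices, (4) gives
$$|e_\nu+c_\nu|^2|\chi_\nu(\zeta)-\chi_\nu(\zeta')|^2\le C(1+|e_\nu|^2)\min\Big\{1,\frac{|\zeta-\zeta'|}{\theta r_\nu}\Big\}\le C\min\{E,\,H|\zeta-\zeta'|\}.$$
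So $\Gamma_0$ satisfies property 3, and hence so does $\Gamma$. ∎

### B.2 Zeros near the root force smallness at the leaves

**Lemma 6.** *Every neighbourhood of $o$ in $\mathbb R^d$ contains a set $V$ of at most $CH\log(H/\varepsilon)$ points with the following property. If $F$ is entire on $\mathbb C^d$, $|F(z)|\le e^{|z|^2/4}$, and $F=0$ on $V$, then $|F(z_\nu)|\le\varepsilon e^{|z_\nu|^2/4}$ at every leaf.*

*Proof.* Let $V=\{\Gamma(i+t_j):j\le J\}$, where the $t_j\in[-1,1]$ are distinct and so small that $V$ lies in the neighbourhood. Fix a leaf, and write $w=z_\nu$ and $y=1/H$. Put
$$f(\zeta)=F(\Gamma(\zeta))\exp\left(-\tfrac12\Gamma(\zeta)\cdot\bar w+\tfrac14|w|^2\right).$$
Then $\log|f|\le|\Gamma-w|^2/4$, so $f$ is bounded on the strip. It vanishes at every $i+t_j$, and $|f(\zeta_\nu)|=|F(w)|e^{-|w|^2/4}$.

Apply Lemma 9 at $\zeta_\nu$. By property 3, the boundary integral is at most
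$$C+CH\Big(\int_{-1}^1\frac{y\,dx}{\sqrt{x^2+y^2}}+\int_{|x|>1}\frac{y\,dx}{x^2}+y\Big)\le C\log H.$$
Since $|x_\nu|,|t_j|\le1$, the formula for the Green function shows that each zero contributes at least $cy$. Thus $\log|f(\zeta_\nu)|\le C\log H-cJ/H$. This is at most $\log\varepsilon$ for $J=\lceil C'H\log(H/\varepsilon)\rceil$. ∎

### B.3 From packings to trees

Suppose first that $U\subset\mathbb R^d$. For $0\le j\le K-1$ define $\ell_j>0$ by $\ell_j^2=W^{1-j/(K-1)}$. Let $S_j$ be a maximal subset of $S$ whose points are at distance at least $\ell_j$ from each other and from $U$. Then $|S_j|<W/\ell_j^2$, and in particular $S_0=\emptyset$. Put $S_K=S$.

By maximality, each point of $S_{j+1}$ is within $\ell_j$ of a point of $S_j\cup U$. Form a forest whose non-root vertices are the pairs $(j,w)$ with $w\in S_j$. Attach $(j+1,w)$ to a vertex of level $j$ within distance $\ell_j$ if one exists, and otherwise to a new root in $U$ within that distance.

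The trees have depth at most $K$, and every point of $S$ is the position of a leaf. Moreover,
$$\sum_\nu(1+|e_\nu|^2)\le\sum_{j=0}^{K-1}2\ell_j^2|S_{j+1}|\le2K\,W^{1+1/(K-1)}.$$
Let $V\subset U$ be the union of the sets that Lemma 6 gives for these trees. Since $E\mapsto E^{1+1/K}$ is superadditive,
$$|V|\le C\,W^{(1+1/(K-1))(1+1/K)}\log(2W/\varepsilon).$$
For $K$ large in terms of $\eta$, this is at most $C_\eta W^{1+\eta}\log(1/\varepsilon)$.

Every entire $F$ with $|F(z)|\le e^{|z|^2/4}$ that vanishes on $V$ now satisfies $|F(w)|\le\varepsilon e^{|w|^2/4}$ on $S$. This statement and $W$ are unchanged when all points are multiplied by $i$. So it also holds for $U\subset i\mathbb R^d$.

Let $\Lambda$ be a functional of norm one on $C_0$ or $L^2$, with the norm $\|\cdot\|$, that annihilates $\operatorname{span}V$. Taking $F(z)=\Lambda\psi_z$ gives $|\Lambda\phi_w|\le\varepsilon$ for $w\in S$. By the Hahn–Banach theorem, $V$ $\varepsilon$-reproduces $S$.

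To prove (1), let $g=\operatorname{Re}\sum_{w\in S}c_w\phi_w$ attain $\lambda_\gamma(S)$, with $|c|=1$. Put $D^2=\operatorname{Var}_Pg+\operatorname{Var}_Qg+\gamma$. Some real combination $g'$ of the features of $V$ satisfies
$$\|g-g'\|_\infty\le\varepsilon\sqrt{|S|}\le\delta D/2.$$
Hence $g'(x)-g'(y)$ has mean at least $(\sqrt{\lambda_\gamma(S)}-\delta)D$ in absolute value, and standard deviation at most $(1+\delta)D$. This gives (1). ∎

## C Proof of Proposition 3

The main step is the next lemma, whose constants depend only on $d$. It is proved in Secs. C.1–C.3.

**Lemma 7.** *For every $Z\subset\mathbb C^d$ with $1\le|Z|\le J$ there is an open set $\mathcal A_0$ with the following properties. It is covered by $CJ$ unit balls, and $N_\ell(\mathcal A_0,Z)\le CJ\log(2J)/\ell^2$ for $\ell\ge1$. For every $w\notin\mathcal A_0$ there is an entire function $G$ with*
$$G(0)=1,\qquad G=0\text{ on }Z-w,\qquad|G(z)|\le Ce^{(d+1)|z|^2}.$$

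### C.1 A weight with poles on $Z$

Consider the Fock space of Lemma 12 with $\alpha=1$. Let $\mathsf k_z$ be its normalized reproducing kernels, so that $|\langle\mathsf k_z,\mathsf k_v\rangle|^2=e^{-|z-v|^2}$. Let $\Pi$ be the orthogonal projection onto the span of $\{\mathsf k_v:v\in Z\}$, and put $\rho(z)=\|\Pi\mathsf k_z\|^2$. We need five facts.

- Expanding in an orthonormal basis of the range of $\Pi$ gives $\int\rho\le\pi^dJ$.
- The function $\rho$ is $1$-Lipschitz. Indeed, the difference of the projections onto $\mathsf k_z$ and $\mathsf k_{z'}$ has nonzero eigenvalues $\pm(1-e^{-|z-z'|^2})^{1/2}$.
- For $v\in Z$, we have $1-\rho(z)\le1-e^{-|z-v|^2}\le|z-v|^2$.
- The quantity $(1-\rho(z))e^{|z|^2}$ is the supremum of $|f(z)|^2$ over unit vectors $f$ that vanish on $Z$. It is continuous, so its logarithm is psh.
- If $\operatorname{dist}(w,Z)\ge1$, then $1-\rho(w)\ge2^{-d}e^{-2J^2}$.

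For the last fact, the unitary map $f\mapsto f(z+w)e^{-z\cdot\bar w-|w|^2/2}$ reduces it to $w=0$. The polynomial $\prod_{v\in Z}(1-z\cdot\bar v/|v|^2)$ equals $1$ at the origin and vanishes on $Z$. Its modulus is at most $e^{J|z|}\le e^{J^2+|z|^2/4}$, so its squared norm is at most $2^de^{2J^2}$.

Let $\Omega=\{\rho\ge\frac12\}$, and let $Y$ be a maximal $1$-separated subset of $\Omega$. The balls $\mathbb B(y,1)$ with $y\in Y$ cover $\Omega$. The balls $\mathbb B(y,\frac14)$ are disjoint and $\rho\ge\frac14$ on them, so $|Y|\le CJ$.

Consider all functions $u$ such that $u+d|z|^2$ is psh and
$$u(z)\le\min\{0,\;2d\log\operatorname{dist}(z,Z)\}.\tag{6}$$
The function $d\log(1-\rho)$ is one of them. The right side of (6) is upper semicontinuous, so by Lemma 10 this class has a largest element. We call it $u$ and put $D=-d-u$. Since $u\ge d\log(1-\rho)$,
$$D\le0\text{ outside }\Omega,\qquad D(z)\le3d^2J^2\text{ if }\operatorname{dist}(z,Z)\ge1.\tag{7}$$

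Let $\mathcal A_0$ be the set of points at distance less than $1$ from $\{D>1\}$. By (7), it is covered by $CJ$ unit balls.

### C.2 The packing bound

**Comparison.** Consider a closed ball at distance at least $1$ from $Z$. Let $h$ be pluriharmonic near the ball and nonnegative on it. If $D\le h$ on the boundary sphere, then $D\le h$ in the ball.

To see this, replace $u$ inside the ball by $\max\{u,-d-h\}$. By Lemma 10, the new function plus $d|z|^2$ is psh. It also satisfies (6), whose right side is $0$ in the ball. By maximality it equals $u$.

In particular, taking $h$ constant shows that $D_+=\max\{D,0\}$ has the same supremum on such a ball as on its sphere.

**Halving.** Let $R\ge2$. Suppose that $\overline{\mathbb B}(z_0,R)$ is at distance at least $1$ from $Z$, and that $\mathbb B(z_0,2R)$ contains $n\le R^2/144$ points of $Y$. We claim that
$$D(z_0)\le\tfrac12M,\qquad M=\sup_{\overline{\mathbb B}(z_0,R)}D_+.\tag{8}$$

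For $r\in[R/2,R]$ let $Y_r=\{y\in Y:\big||y-z_0|-r\big|<1\}$. Since $\int_{R/2}^R|Y_r|\,dr\le2n$, we can fix $r$ with $|Y_r|\le4n/R$. For $y\in Y_r$ put $\xi_y=(y-z_0)/|y-z_0|$ and
$$h_y(z)=\operatorname{Re}\frac1{1+r-(z-z_0)\cdot\bar\xi_y}.$$
On $\overline{\mathbb B}(z_0,r)$ the denominator has real part at least $1$, so $h_y$ is pluriharmonic and positive. If also $|z-y|<1$, then $|z-z_0-r\xi_y|<2$. The denominator then has modulus at most $3$, and $h_y(z)\ge\frac19$.

Every point of $\Omega$ on the sphere $|z-z_0|=r$ is at distance less than $1$ from some $y\in Y_r$. By (7), $D\le9M\sum_{y\in Y_r}h_y$ on this sphere. Comparison gives
$$D(z_0)\le\frac{9M|Y_r|}{1+r}\le\frac{72nM}{R^2}\le\frac M2.$$

**Iteration.** Put $K=\lceil\log_2(3d^2J^2)\rceil$. Let $\ell\ge8$, let $\operatorname{dist}(w,Z)\ge\ell$, and put $n_w=|Y\cap\mathbb B(w,\ell/2)|$. We claim that
$$n_w\le\frac{\ell^2}{57600\,K}\quad\Longrightarrow\quad w\notin\mathcal A_0.\tag{9}$$

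Suppose first that $\ell<40K$, so that $n_w<\ell/8$. The radii $r\in[1,\ell/2-1]$ for which the sphere $|z-w|=r$ meets $\Omega$ have total length at most $2n_w<\ell/4$. So one of these spheres misses $\Omega$. Comparison gives $D\le0$ on $\mathbb B(w,1)$.

Suppose now that $\ell\ge40K$. Put $R=\ell/(20K)\ge2$ and $r_j=4jR$. The $2K$ shells
$$\big\{z:\big||z-w|-r_j\big|<2R\big\},\qquad1\le j\le2K,$$
are disjoint and lie in $\mathbb B(w,\ell/2)$. Since $n_w\le KR^2/144$, at least $K$ of them contain at most $R^2/144$ points of $Y$.

Let $M_j$ be the supremum of $D_+$ on $\overline{\mathbb B}(w,r_j)$. For each of these $K$ shells, (8) applies at every point of the sphere $|z-w|=r_j$, and so $M_j\le M_{j+1}/2$. The sequence $M_j$ is nondecreasing. Also $r_{2K+1}\le0.6\,\ell$, so $M_{2K+1}\le2^K$ by (7). Hence $M_1\le1$, which proves (9).

For $\ell$-separated points $w$, the balls $\mathbb B(w,\ell/2)$ are disjoint. So (9) gives $N_\ell(\mathcal A_0,Z)\le57600K|Y|/\ell^2$ for $\ell\ge8$. For $1\le\ell<8$, the required bound follows from the covering of $\mathcal A_0$.

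### C.3 Construction of $G$

Let $w\notin\mathcal A_0$. Then $u\ge-d-1$ on $\mathbb B(w,1)$, so this ball misses $Z$. The function
$$\varphi(z)=u(z+w)+d|z|^2+2d\log|z|$$
is psh. Fix a smooth cutoff $\vartheta$ equal to $1$ on $\mathbb B(0,\frac12)$ and supported in $\mathbb B(0,\frac34)$. Lemma 11 gives $h$ with $\bar\partial h=\bar\partial\vartheta$ and
$$\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}\,dz\le\int|\bar\partial\vartheta|^2e^{-\varphi}\,dz\le C.$$

The function $G=\vartheta-h$ is entire, so $h$ is continuous. By (6), $e^{-\varphi}$ is not integrable near the origin or near any point of $Z-w$. Hence $h$ vanishes at these points, which gives $G(0)=1$ and $G=0$ on $Z-w$.

Since $u\le0$, we also have $\int|G|^2e^{-(d+1)|z|^2}dz\le C$. The mean value inequality on unit balls gives the stated bound on $|G|$. This proves Lemma 7. ∎

### C.4 Rescaling

Apply Lemma 7 to $Z=V/s$, where $s=s(d,\delta)$ is large, and put $\mathcal A=s\mathcal A_0$. Property (a) is immediate. Property (b) follows by scaling for $\ell\ge s$, and from (a) for $1\le\ell<s$.

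Let $w=a+ib\notin\mathcal A$. The unitary map $g\mapsto e^{-ib\cdot x}g(x+a)$ sends each $\phi_z$ to $\phi_{z-w}$ times a constant of modulus one. So in proving (c) we may assume that $w=0$.

The function $G_s(z)=G(z/s)$ vanishes on $V$. The Schwarz lemma and the growth bound give $|G(z)-1|\le C|z|e^{(d+1)|z|^2}$. Hence, for $s^2\ge16(d+1)$,
$$|G_s(z)-1|\le\frac{C_d}s\,e^{|z|^2/8}.$$
By (2) and Lemma 12 with $\alpha=\frac12$, the identity
$$\langle g,\psi_0\rangle=(2\pi)^{-d}\int\langle g,\psi_z\rangle\,(1-G_s(z))\,e^{-|z|^2/2}\,dz$$
holds for $g=\psi_v$ with $v\in V$, since both sides equal $\pi^{d/2}$. It therefore holds on $\operatorname{span}V$. Taking absolute values gives
$$|\tilde g(0)|\le\frac{C_d}s\int|\tilde g(z)|e^{-|z|^2/8}\,dz,$$
which is (c) for large $s$. ∎

We record one consequence. By (c) and Young's inequality, $\|\tilde g\|_{L^2(\mathcal A^c)}\le\delta\|\tilde g\|_{L^2}$. Split the integral in Moyal's identity (Lemma 12) over $\mathcal A$ and its complement, and apply Cauchy–Schwarz to each part. This gives
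$$\cos(g,f)\le\delta+\mathsf e_f(\mathcal A)^{1/2}\quad\text{for all nonzero }g\in\operatorname{span}V,\ f\in L^2.\tag{10}$$

## D Proof of Theorem 2

### D.1 Part (i)

Let $J=|V|$, and apply Proposition 3 with $\delta=2^{-d-3}$. For either norm, every function $f$ satisfies $|\tilde f|\le(2\pi)^{d/2}\|f\|$.

Let $w\in S$, and take $g\in\operatorname{span}V$ with $\|g-\phi_w\|\le2^{-d-1}$. Then $|\tilde g|\le2(2\pi)^{d/2}$ everywhere, and $|\tilde g(w)|\ge\pi^{d/2}/2$. This contradicts (c) unless $w\in\mathcal A$. So $S\subset\mathcal A$. Now (a) and (b) give $W\le CJ\log(2J)$, which implies the claim. ∎

### D.2 The criterion as a correlation

**Lemma 8.** *Let $p_0$ be a density, and let $s$ satisfy $|s|\le\frac12$, $\mathbb E_0s=0$ and $\mathbb E_0s^2>0$. Let $P,Q$ have densities $p_0(1\pm s)$. For a set of features $V$, let $\operatorname{cor}(V)$ be the supremum of the squared correlation under $p_0$ between $s$ and a real combination of the features. Then*
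$$\lambda(V)=\frac{2r}{1-r},\qquad r=\operatorname{cor}(V)\,\mathbb E_0s^2.$$
*In particular, for $\delta\le1$, the inequality $\operatorname{cor}(V)\le\delta\operatorname{cor}(S)$ implies $\lambda(V)\le\delta\lambda(S)$.*

*Proof.* For every bounded $g$, we have $\mathbb E_Pg-\mathbb E_Qg=2\operatorname{Cov}_0(g,s)$ and
$$\operatorname{Var}_Pg+\operatorname{Var}_Qg=2\operatorname{Var}_0g-2\operatorname{Cov}_0(g,s)^2.$$
Substitute these into the definition of $\lambda$. The last claim holds because $\lambda/r$ increases with $r$. ∎

### D.3 Part (ii)

Put $\delta'=\delta/4$. We will choose a large $r\ge1$ and then a small $c$, both depending only on $d$ and $\delta$. Let $J=\lfloor cW/\log(2W)\rfloor$. If $J=0$, then $V$ is empty and any pair with $\lambda(S)>0$ will do, so assume $J\ge1$.

**The witness.** If $W\le200r^2|S|$, let $S'=S$. Otherwise there is $\ell$ with $\ell^2N_\ell(S,U)\ge W/3$, and necessarily $\ell\ge8r$. In that case let $S'$ be a set that attains $N_\ell(S,U)$. Write $N=|S'|$.

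Averaging over independent uniform phases shows that there are $|c_w|=1$ for which
$$f=\operatorname{Re}\sum_{w\in S'}c_w\phi_w\quad\text{satisfies}\quad\|f\|_2^2\ge\tfrac12\pi^{d/2}N.$$
Let $S''$ be the list of the $2N$ points $w$ and $\bar w$ with $w\in S'$. Since $\overline{\phi_w}=\phi_{\bar w}$, equation (2) and the separation of $S'$ give $|\tilde f(z)|^2\le C_d\sum_{w\in S''}e^{-|z-w|^2/4}$. So for every open $\mathcal A$,
$$\mathsf e_f(\mathcal A)\le C_d\Big(e^{-r^2/8}+\frac{\#\{w\in S'':\operatorname{dist}(w,\mathcal A)<r\}}N\Big).\tag{11}$$

**The distributions.** Let $p_0\propto e^{-|x|^2/\tau^2}$, where $\tau$ will be large, depending on $S$, $U$ and $\delta$ but not on $V$. In Lemma 8, take $s$ to be a small multiple of $f-\mathbb E_0f$. Then $\operatorname{cor}(S)=1$.

Put $\beta=(1+\tau^{-2})^{1/2}$ and
$$(Tg)(x)=g(x/\beta)\,e^{-|x|^2/(2\tau^2\beta^2)}.$$
The map $T$ is a constant multiple of an isometry from $L^2(p_0)$ to $L^2$. It sends $\phi_v$ to a multiple of $\phi_{v/\beta}$.

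As $\tau\to\infty$, we have $Tf\to f$ in $L^2$ and $|\mathbb E_0f|\,\|T1\|_2=O(\tau^{-d/2})$. Thus $T(f-\mathbb E_0f)\to f$ in $L^2$. Also, $U$ is invariant under conjugation. So in the second case of the choice of $S'$, every point of $S''$ is at distance at least $\ell/2$ from $U/\beta$ when $\tau$ is large.

**The bound.** Let $V\subset U$ with $1\le|V|\le J$, and let $g\ne0$ be a real combination of its features. Then $Tg\in\operatorname{span}V'$, where
$$V'=\{v/\beta,\ \bar v/\beta:v\in V\}\subset U/\beta.$$
Take the set $\mathcal A$ that Proposition 3 gives for $V'$ and $\delta'$.

In the first case, (a) bounds the count in (11) by $CJ\le C'cN$. In the second case, choose a point of $\mathcal A$ within $r$ of each counted point of $S'$. The chosen points are at distance at least $\ell/4$ from each other and from $V'$. The same holds for the conjugates. So (b) bounds the count by $CJ\log(4J)/\ell^2\le C'cN$. In both cases $C'$ depends only on $d$, $\delta$ and $r$.

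Choose $r$ and then $c$ so that (11) gives $\mathsf e_f(\mathcal A)\le\delta'^2$. By (10), $\cos(Tg,f)\le2\delta'$. Hence $\cos(Tg,Ts)\le3\delta'$ for large $\tau$, uniformly in $V$ and $g$.

By (3) and (a), $\mathsf e_{T1}(\mathcal A)\le CJ\tau^{-d}$. So for large $\tau$, (10) also gives $\cos(Tg,T1)\le2\delta'$. The squared correlation of $g$ and $s$ under $p_0$ is therefore
$$\frac{\cos^2(Tg,Ts)}{1-\cos^2(Tg,T1)}\le\frac{9\delta'^2}{1-4\delta'^2}\le\delta.$$
Lemma 8 completes the proof. ∎

## E Proof of Theorem 4

### E.1 Part (i)

Put $d'=\max\{d,2\}$ and $L=2\kappa^{2/(d'+2)}$. Note that $\alpha_d=2d'/(d'+2)$.

To replace a frequency, divide the bandwidth by $L$. To replace a location, multiply it by $L$. In units of the new bandwidth, the feature to be replaced is, respectively,
$$e^{-|x|^2/(2L^2)+it\cdot x}=L^d\int n_L(a)\,\phi_{a+it}(x)\,da$$
or
$$e^{-L^2|x-t|^2/2}=\int n_L(b)\,e^{-ib\cdot t}\phi_{t+ib}(x)\,db.$$
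Here $t\in\mathbb R^d$ satisfies $|t|\le\kappa/L$, and $n_L$ is the density of $\mathcal N(0,(L^2-1)I)$.

Replace each integral by its Riemann sum on $h\mathbb Z^d$, with $h\le1$. By Poisson summation, the error is at most $Ce^{-c/h^2}$, uniformly in $x$. In the first case this holds because the integrand is a Gaussian in $a$ with variance $1-L^{-2}\ge\frac34$. In the second case the error equals
$$\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-|x-t|^2/2-(L^2-1)|x-t-2\pi k/h|^2/2}\le\sum_{k\ne0}e^{-\pi^2|k|^2/h^2}.$$
Dropping the lattice points of norm greater than $L/h$ adds an error of the same form. Choose $h^{-2}=C\log(1/\varepsilon)$ so that the total error is at most $\varepsilon/2$.

The remaining features form a set $S$ of at most $C(L/h^2)^d$ points. Their coefficients have absolute sum at most $CL^d$. The set $S$ lies in a real $d$-dimensional disc of radius $L/h$ whose centre is within $\kappa/L$ of the origin.

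Let $U$ be $\mathbb R^d$ in the first case and $i\mathbb R^d$ in the second. Then $N_\ell(S,U)\le C(1+L/(h\ell))^d$, and $N_\ell(S,U)=0$ for $\ell>\kappa/L+L/h$. Hence
$$W\le Ch^{-2d}\big(L^{d'}+\kappa^2/L^2\big)\le C\kappa^{\alpha_d}\log^d(1/\varepsilon).$$
Apply Theorem 1 with accuracy $\varepsilon/(2CL^d)$ and a sufficiently small exponent. The derivation of (1) uses only uniform approximation, so it applies unchanged. ∎

### E.2 Part (ii)

We use Lemma 8 with $s=f/2$ and the following choices, where $\mathbf e=(1,0,\dots,0)$:

- *Frequency against locations:* $p_0\propto e^{-|x|^2}$ and $f(x)=e^{-|x|^2/2}\sin(\kappa x_1)$.
- *Location against frequencies:* $p_0\propto e^{-|x|^2/\kappa^2}$ and $f=\phi_{\kappa\mathbf e}-\phi_{-\kappa\mathbf e}$.

In the first case, the feature $\phi_{i\kappa\mathbf e}$ has $\operatorname{cor}=1$. In the second, by symmetry, the feature $\phi_{\kappa\mathbf e}$ has
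$$\operatorname{cor}\ge\frac{\mathbb E_0f^2}{4\,\mathbb E_0\phi_{\kappa\mathbf e}^2}=\frac{1-e^{-\kappa^2/(1+\kappa^{-2})}}2\ge\frac13.$$
It remains to show that $J\le c\kappa^{\alpha_d}/\log\kappa$ features of the other family have $\operatorname{cor}\le\delta/3$. By taking $c$ small we may assume that $\kappa$ is large, since otherwise $J=0$.

**Reduction.** Let $g$ be a real combination of these $J$ features. Since $f$ is odd and $p_0$ is even, replacing $g$ by its odd part $g_{\rm odd}$ keeps the covariance and does not increase the variance. So the absolute correlation is at most $\cos(g_{\rm odd}\sqrt{p_0},f\sqrt{p_0})$, and it is zero if $g_{\rm odd}=0$.

In the first case, $g_{\rm odd}\sqrt{p_0}$ is a combination of at most $2J$ Gaussians with real centres and a common width. In the second case, its Fourier transform is such a combination. Apply Plancherel's theorem in the second case, and in both cases dilate so that the common width is $1$.

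We are left to bound $\cos(g,f_+-f_-)$, where $g\in\operatorname{span}V$, $V\subset\mathbb R^d$, $|V|\le2J$, and
$$f_\pm(x)=e^{-|x|^2/(2L^2)\pm itx_1},\qquad\kappa/2\le Lt\le\kappa.$$
The numbers $L,t>0$ depend on the bandwidth. Since $\cos(f_+,f_-)=e^{-L^2t^2}\le\frac12$, we have $\cos(g,f_+-f_-)\le2\max_\pm\cos(g,f_\pm)$.

Take $\mathcal A$ from Proposition 3 with parameter $\delta/8$. By (10), it suffices to show that $\mathsf e_{f_\pm}(\mathcal A)\le(\delta/8)^2$.

**Narrow features.** Suppose that $L^d\ge\kappa^{\alpha_d}/\log\kappa$. Then (3) and (a) give
$$\mathsf e_{f_\pm}(\mathcal A)\le CJL^{-d}\le Cc.\tag{12}$$

**Wide features.** Suppose that $L^d<\kappa^{\alpha_d}/\log\kappa$. For $d=1$ we have $t\ge\frac12\log\kappa$ and $tL\ge\kappa/2$. For $d\ge2$ we have $t^2\ge\kappa^{\alpha_d}/4$. In both cases $t$ is large and $\max\{t^2,tL\}\ge\kappa^{\alpha_d}/4$.

By (3) and Chebyshev's inequality, the set $\{a+ib:|b|<t/2\}$ has $\mathsf e_{f_\pm}$-measure at most $2t^{-2}+2(Lt)^{-2}$.

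The rest of $\mathcal A$ is at distance at least $t/2$ from $V$. By (b), it is covered by at most $CJ\log(4J)/t^2$ balls of radius $t/2$. The coordinate $a_1$ has density at most $1/L$, so each of these balls has measure at most $\min\{1,t/L\}$. Altogether,
$$\mathsf e_{f_\pm}(\mathcal A)\le\frac2{t^2}+\frac8{\kappa^2}+\frac{CJ\log(4J)}{\max\{t^2,tL\}}\le\frac2{t^2}+\frac8{\kappa^2}+Cc.$$

In both regimes the measure is at most $(\delta/8)^2$ once $c$ is small enough. ∎

### E.3 Part (iii)

Use the first pair of Sec. E.2, and again assume that $\kappa$ is large. By Lemma 8, $\lambda_*\ge\frac12\mathbb E_0f^2\ge c_d$.

For bandwidth $\sigma$, we have $\mu_j=\int k_\sigma(x,v_j)p_0(x)f(x)\,dx$. This is the integral of $\sin(\kappa x_1)$ against a Gaussian measure of mass at most one and variance $(3+\sigma^{-2})^{-1}$ in each coordinate. Hence
$$\lambda_\gamma\le\frac{|\mu|^2}\gamma\le J\kappa^A\exp\Big(-\frac{\kappa^2}{3+\sigma^{-2}}\Big).$$
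If $3+\sigma^{-2}\le\kappa^2/((A+d+1)\log\kappa)$, then $\lambda_\gamma\le1/\kappa\le\delta\lambda_*$.

Otherwise, the parameter $L$ of the reduction in Sec. E.2 satisfies
$$L^2=\frac{1+\sigma^{-2}}2\ge\frac{\kappa^2}{6(A+d+1)\log\kappa}.$$
For $J\le c\kappa^d/\log^{d/2}\kappa$, the bound (12) holds again, with $C$ now depending on $A$ as well. For small $c$ it gives $\lambda_\gamma\le\lambda\le\delta\lambda_*$. ∎

## F External lemmas

**Lemma 9** (Poisson–Jensen inequality; Garnett, 1981, Ch. II, transferred to the strip by $\zeta\mapsto e^{\pi\zeta/2}$). *Let $f$ be holomorphic near the strip $0\le\operatorname{Im}\zeta\le2$ and bounded on it. Let $\zeta_1,\dots,\zeta_J$ be distinct interior zeros of $f$. At every interior point $\zeta=x+iy$,*
$$\log|f(\zeta)|\le\int\log|f|\,d\mathsf h_\zeta-\sum_{j=1}^J\mathsf g(\zeta,\zeta_j).$$
*The harmonic measure $\mathsf h_\zeta$ is a probability measure on the boundary. It gives mass $y/2$ to the upper line, and has density at most $y/(\pi((x'-x)^2+y^2))$ at the point $x'$ of the lower line. The Green function is*
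$$\mathsf g(\zeta,\zeta')=\frac12\log\Big(1+\frac{4\operatorname{Im}p\,\operatorname{Im}p'}{|p-p'|^2}\Big),\qquad p=e^{\pi\zeta/2},\quad p'=e^{\pi\zeta'/2}.$$

**Lemma 10** (Envelopes and gluing; Klimek, 1991, Sec. 2.9). *If a nonempty family of psh functions is locally uniformly bounded above, then the upper semicontinuous regularization of its supremum is psh. Let $u$ be psh on $\mathbb C^d$, and let $v$ be psh on an open ball and continuous on its closure, with $v\le u$ on the sphere. Then the function equal to $\max\{u,v\}$ in the ball and to $u$ elsewhere is psh.*

**Lemma 11** (Hörmander, 1990, Theorem 4.4.2). *Let $\varphi$ be psh on $\mathbb C^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then there is a locally square integrable $h$ with $\bar\partial h=g$ and*
$$\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}\,dz\le\int|g|^2e^{-\varphi}\,dz.$$

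**Lemma 12** (Fock space and Moyal's identity; Gröchenig, 2001, Ch. 3). *For $\alpha>0$, the entire functions that are square integrable against $(\alpha/\pi)^de^{-\alpha|z|^2}dz$ form a Hilbert space. Each such $G$ satisfies*
$$G(v)=(\alpha/\pi)^d\int G(z)\,e^{\alpha v\cdot\bar z}e^{-\alpha|z|^2}\,dz.$$
*For $f,g\in L^2(\mathbb R^d)$,*
$$\int_{\mathbb C^d}\tilde f\,\overline{\tilde g}\,dz=(2\pi)^d\pi^{d/2}\langle f,g\rangle.$$
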